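# The Exact Posterior Convergence Rate in Mixtures of Logistic Regressions with Normal Priors on the Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian mixtures of logistic regressions usually place a normal prior on the slopes. For one covariate, Choi obtained the Hellinger rate $n^{-1/6}$ up to a logarithmic factor. This paper shows that the logarithm can be removed and that the exponent cannot be improved. For sieve and Dirichlet process priors with normal slopes, and covariates with a density bounded above and below on a cube, the worst-case posterior rate over all mixing distributions is exactly $n^{-1/6}$ in every fixed dimension. At a fixed mixing distribution the rate is $o(n^{-1/6})$, but the gain can be arbitrarily small. For one covariate, we also find the exact worst-case rate $n^{-(2\alpha+1)/(4\alpha+6)}$ under a bounded moment of order $\alpha$, and we show that no fixed prior with a sub-Gaussian mean measure attains $o(n^{-1/6})$ uniformly.

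## 1 Introduction

A mixture of logistic regressions describes a binary response whose regression coefficients vary over the population. It is also known as the random coefficient logit model. A Bayesian analysis typically gives the mixing weights a Dirichlet distribution and draws the slopes independently from a normal distribution.

Posterior consistency for models of this kind was proved by Ge and Jiang [8] and by De Blasi, James and Lau [6]. Choi [5] studied the rate of convergence for a single covariate in $[0,1]$ and an unrestricted mixing distribution. He obtained the bound $(\log n)^{(1+\delta)/6}n^{-1/6}$ and suggested that several covariates could be treated likewise. The exponent $1/6$ comes from an entropy calculation of Genovese and Wasserman [9] for normal mixtures. In that setting, Ghosal and van der Vaart [11] obtained nearly parametric rates. Recently, Li, Zhang and Bing [13] bounded the squared error of a sieve maximum likelihood estimator for logistic mixtures in $d$ dimensions. Up to logarithms, their bound is $n^{-1}$ under exponential tails and $n^{-2\alpha/(2\alpha+d)}$ under a moment of order $\alpha$. It is therefore natural to expect that Choi's exponent is an artifact of the proof.

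We show that $1/6$ is the true worst-case exponent of the posterior, for a reason unrelated to entropy. Approximating a very steep logistic curve within $\varepsilon$ requires a slope of order $\varepsilon^{-2}$. A normal prior gives such slopes probability about $\exp(-\varepsilon^{-4})$, and the equation $n\varepsilon^2=\varepsilon^{-4}$ gives $\varepsilon=n^{-1/6}$. We turn this into a lower bound by the method of Castillo [4].

The harder part is to show that no mixture is worse than one steep component. In several dimensions a mixture may have steep components in many directions, and the prior charges for each. Sampling $\varepsilon^{-2}$ components and truncating every slope at $\varepsilon^{-2}$ gives a sum of squared slopes of order $\varepsilon^{-6}$, which points to the rate $n^{-1/8}$. We prove that a sum of order $\varepsilon^{-4}$ always suffices, whatever the dimension. Known approximation theorems for sigmoidal networks [1, 14, 15] are organized around the number of components, whereas the sum of squared slopes is the quantity that matters here. To our knowledge, neither this approximation theorem nor a matching pair of posterior bounds for this model has appeared before.

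Section 2 gives the model, the three theorems and two preliminary lemmas. Section 3 proves the approximation theorem and then the rates. Section 4 comments on what remains open.

## 2 Bayesian Mixture of Logistic Regressions

### 2.1 Notations

Let $\sigma(t)=1/(1+e^{-t})$, and code the response as $Y\in\{-1,1\}$. For a probability measure $F$ on $\mathbb R^d$, put
$$f_F(x,y)=\int\sigma(y\,\beta\cdot x)\,dF(\beta),\qquad p_F(x)=f_F(x,1).$$
We regard $f_F$ as a density with respect to the product of the covariate law $P_X$ and counting measure. The data $\mathcal D_n$ are $n$ independent pairs with density $f_0=f_{F_0}$. We write $p_0=p_{F_0}$, and $E_0$ for expectation under $f_0$.

The Hellinger distance is defined by $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. With norms taken under $P_X$,
$$\tfrac12\|p_F-p_{F'}\|_2^2\le d_H^2(f_F,f_{F'})\le 2\|p_F-p_{F'}\|_1. \tag{1}$$
Let $N(\varepsilon)$ be the number of Hellinger balls of radius $\varepsilon$ needed to cover all the $f_F$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, the design, the prior and the fixed parameters of a statement, but not on $n$, $\varepsilon$ or $F_0$.

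Set
$$D=d+1,\qquad \theta=\frac1{8D},\qquad \kappa=\frac\theta6,\qquad \psi(t)=t^{1+\kappa}-1-(1+\kappa)(t-1).$$
For positive functions $f,g$, define $\Psi(f,g)=\int g\,\psi(f/g)$. For probability densities, $1+\Psi(f,g)=\int f(f/g)^\kappa$. The integrand of $\Psi$ is convex and homogeneous in $(f,g)$, so
$$\Psi\Big(\sum_i f_i,\sum_i g_i\Big)\le\sum_i\Psi(f_i,g_i). \tag{2}$$
The function $\psi(t)/(\sqrt t-1)^2$ extends continuously to $[0,\infty)$ and is $O(t^\kappa)$ at infinity. Hence, for $t\ge1$,
$$f\le tg\quad\Longrightarrow\quad \Psi(f,g)\le Ct^\kappa d_H^2(f,g). \tag{3}$$

### 2.2 Theorems on the rate of posterior convergence

**Assumption (i)** Either $X$ has a density on $[0,1]^d$ that is bounded above and below by positive constants, or $d\ge2$ and $X=(Z,1)$, where $Z$ has such a density on $[0,1]^{d-1}$. The second case is the model with an intercept.

**Assumption (ii)** Let $G$ be a nondegenerate normal distribution on $\mathbb R^d$, and let $A\ge1$. The prior $\Pi$ on $F$ is one of the following.

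- *Sieve prior.* There are $k$ components with probability $a_k\ge\exp(-Ak^{3/2})$, for each $k\ge1$. Given $k$, the slopes are independent draws from $G$. Independently of them, the weights are Dirichlet with parameters in $[(Ak)^{-A},A]$.
- *Dirichlet process prior.* The base measure is a positive multiple of $G$.

Note that

1. For $d=1$, the sieve prior is that of [5], with explicit conditions on $a_k$ and the Dirichlet parameters. Geometric and shifted Poisson numbers of components are allowed.
2. The covariates in [5] are described as fixed in advance. Here they are random, and $d_H$ averages over their distribution.
3. Both priors have mean measure $G$.

**Theorem 2.1** *Under Assumptions (i) and (ii), there are $M,c>0$ for which the following hold.*

*(a) For all large $n$,*
$$\sup_{F_0}E_0\,\Pi\{d_H(f_F,f_0)>Mn^{-1/6}\mid\mathcal D_n\}\le e^{-cn^{2/3}}.$$

*(b) For all large $n$, there is a point mass $F_0=\delta_{\beta_n}$ such that*
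$$E_0\,\Pi\{d_H(f_F,f_0)\le cn^{-1/6}\mid\mathcal D_n\}\le e^{-cn^{2/3}}.$$

*(c) For every positive sequence $\delta_n\to0$, there is one fixed $F_0$ such that*
$$\Pi\{d_H(f_F,f_0)\le\delta_nn^{-1/6}\mid\mathcal D_n\}\to0\quad\text{almost surely.}$$

*(d) For every fixed $F_0$ and every $\delta>0$,*
$$\Pi\{d_H(f_F,f_0)>\delta n^{-1/6}\mid\mathcal D_n\}\to0\quad\text{almost surely.}$$

A moment condition improves the rate, but no finite moment makes it nearly parametric.

**Theorem 2.2** *Let $d=1$, and suppose that Assumptions (i) and (ii) hold. Fix $\alpha>0$ and $R>4$, and put*
$$\mathcal M=\Big\{F:\int|\beta|^\alpha dF\le R^\alpha\Big\},\qquad r_n=n^{-(2\alpha+1)/(4\alpha+6)}.$$
*There are $M,c>0$ such that*
$$\sup_{F_0\in\mathcal M}E_0\,\Pi\{d_H(f_F,f_0)>Mr_n\mid\mathcal D_n\}\to0,$$
$$\inf_{F_0\in\mathcal M}E_0\,\Pi\{d_H(f_F,f_0)\le cr_n\mid\mathcal D_n\}\to0.$$

The last theorem assumes nothing about the prior on the weights or on the number of components.

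**Theorem 2.3** *Let $d=1$, and let $X$ have a density on $(0,1)$ that lies between two positive multiples of $x^{\lambda-1}$, where $\lambda>0$. Let $\Pi$ be any prior, not depending on $n$, such that for some $A,\gamma>0$,*
$$\int F(|\beta|>t)\,d\Pi(F)\le A\exp(-t^\gamma/A),\qquad t>0.$$
*Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{F_0}E_0\,\Pi\{d_H(f_F,f_0)\le cn^{-\lambda/(2\lambda+2\gamma)}\mid\mathcal D_n\}=0.$$

For $\lambda=1$ and $\gamma=2$, this says that no prior with a sub-Gaussian mean measure improves uniformly on $n^{-1/6}$. Taking $\lambda<1$ shows that Theorem 2.1(a) fails without the upper bound on the design density.

### 2.3 Preliminaries: from approximation to posterior probability

The first lemma is a form of the standard arguments in [4, 10]. It uses neither assumption.

**Lemma 2.1** *Let $f_0$ be a positive density with $\Pi\{\Psi(f_0,f_F)\le\varepsilon^2\}\ge e^{-n\varepsilon^2}$, and put $K=1+2/\kappa$.*

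*(a) For every measurable set $\mathcal A$,*
$$E_0\Pi(\mathcal A\mid\mathcal D_n)\le e^{-n\varepsilon^2}+e^{Kn\varepsilon^2}\Pi(\mathcal A).$$

*(b) If also $\log N(\varepsilon)\le n\varepsilon^2$, then, with $M_0=1+\sqrt{8(K+1)}$,*
$$E_0\Pi\{d_H(f_F,f_0)>M_0\varepsilon\mid\mathcal D_n\}\le3e^{-n\varepsilon^2}.$$

**Proof** Let $L_n(F)$ be the likelihood ratio of $f_F$ to $f_0$. Let $\Pi'$ be $\Pi$ conditioned on $\{\Psi(f_0,f_F)\le\varepsilon^2\}$. By Jensen's inequality,
$$E_0\Big(\int L_n\,d\Pi'\Big)^{-\kappa}\le\int\{1+\Psi(f_0,f_F)\}^n\,d\Pi'\le e^{n\varepsilon^2}.$$
Markov's inequality gives $\int L_n\,d\Pi\ge e^{-Kn\varepsilon^2}$ with probability at least $1-e^{-n\varepsilon^2}$. Since $E_0L_n=1$, part (a) follows.

For (b) we use the Le Cam–Birgé tests [12, Appendix D]. For any density $f_1$, there is a test of $f_0$ against the ball $\{d_H(f,f_1)\le d_H(f_0,f_1)/2\}$ with both error probabilities at most $\exp\{-nd_H^2(f_0,f_1)/8\}$. Apply this to the centers of those covering balls that meet $\{d_H(f,f_0)>M_0\varepsilon\}$, and take the maximum of the tests. Its first error is at most $e^{-Kn\varepsilon^2}$. Its second error, on that set, is at most $e^{-(K+1)n\varepsilon^2}$. Together with the bound on $\int L_n\,d\Pi$, this proves (b). ∎

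**Lemma 2.2** *Suppose that Assumptions (i) and (ii) hold and $0<\varepsilon\le1/2$. If $F^*$ has atoms $\beta_1,\dots,\beta_k$ and $\Psi(f_0,f_{F^*})\le\varepsilon^2$, then*
$$-\log\Pi\{\Psi(f_0,f_F)\le C\varepsilon^2\}\le C\Big\{\sum_j|\beta_j|^2+k^{3/2}+k\log(1/\varepsilon)\Big\}.$$

**Proof** Divide $\mathbb R^d$ into cubes of side $\varepsilon^2$. Let $I_1,\dots,I_{k'}$ be those that contain atoms, and put $m_j=F^*(I_j)$. Suppose that
$$F(I_j)\ge m_j/(1+\varepsilon^2),\qquad j=1,\dots,k'. \tag{4}$$
Since $\log\sigma$ is Lipschitz, we then have $f_{F^*}\le e^{C\varepsilon^2}f_F$. Hence $1+\Psi(f_0,f_F)\le e^{C\varepsilon^2}(1+\varepsilon^2)$, and it suffices to bound the probability of (4) from below.

If $I_j$ contains the atom $\beta$, then $G(I_j)\ge c\varepsilon^{2d}e^{-C|\beta|^2}$. Put $\delta=\varepsilon^2/(k'+1)$. For a gamma variable $\Gamma$ whose shape $s$ is bounded above, integrating the density over $[m+\delta/2,m+\delta]$ gives
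$$P(m\le\Gamma\le m+\delta)\ge cs\,\delta^C,\qquad 0\le m\le1.$$

Under the sieve prior, require $k'$ components, with the $j$th slope in $I_j$. Represent the weights as normalized independent gamma variables, and require $\Gamma_j\in[m_j,m_j+\delta]$ for each $j$. This implies (4), and multiplying the probabilities gives the claim.

Under the Dirichlet process, use the same representation for the masses of $I_1,\dots,I_{k'}$ and of the complement of their union. The first $k'$ shapes are proportional to $G(I_j)$. The last gamma variable has bounded shape, so it is at most $\delta$ with probability at least $c\delta^C$. The claim follows in the same way. ∎

## 3 Convergence of Posterior

Assumption (i) is in force in Sections 3.1–3.3, and Assumption (ii) in Sections 3.2 and 3.3.

### 3.1 Approximation with small slopes

This subsection proves the following result.

**Proposition 3.1** *For every $F$ and every $\varepsilon\in(0,1]$, there is a probability measure $F^*$ with at most $C\varepsilon^{-5/2}$ atoms $\beta_j$ such that*
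$$\Psi(f_F,f_{F^*})\le C\varepsilon^2,\qquad \sum_j|\beta_j|^2\le C\varepsilon^{-4}.$$

We first rewrite a logistic mixture as a mixture of half-spaces. For $z\in\mathbb R^D$ with $z_D>0$, put $\beta(z)=(z_1,\dots,z_d)/z_D$. This map identifies the hemisphere $S=\{|z|=1,\ z_D>0\}$ with $\mathbb R^d$. For a finite measure $\nu$ on $\{z_D>0\}$, define
$$f_\nu(x,y)=\int\sigma(y\,\beta(z)\cdot x)\,d\nu(z),\qquad q_\nu(w)=\nu\{z:z\cdot w>0\}.$$
If $L$ is a standard logistic variable independent of $X$, then $f_\nu(x,y)=E\,q_\nu(y(x,L))$.

Let $\mathbb B$ be the unit ball of $\mathbb R^D$. If $g\ge0$ satisfies $g(tw)=g(w)$ for all $t>0$, then
$$E\,g(\pm(X,L))\le C\int_{\mathbb B}g(w)\,dw. \tag{5}$$
Indeed, without an intercept, $(X,L)$ has a density bounded by $Ce^{-|w|/2}$. With an intercept, the same holds for $T(X,L)$, where $T$ is independent and uniform on $[1,2]$. In both cases polar coordinates give (5). Since $(\sqrt s-\sqrt t)^2$ is jointly convex, it follows that
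$$d_H^2(f_\nu,f_{\nu'})\le C\int_{\mathbb B}(\sqrt{q_\nu}-\sqrt{q_{\nu'}})^2\,dw. \tag{6}$$

The entropy bound that we need follows from Maurey's sampling argument, as used in [1].

**Lemma 3.1** *For $\varepsilon\le1/2$, we have $\log N(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$.*

**Proof** Let $\hat F$ be the empirical measure of $k$ independent draws from $F$. The variance of $p_{\hat F}(x)$ is at most $p_F(x)(1-p_F(x))/k$. Therefore
$$E\,d_H^2(f_{\hat F},f_F)\le E\int\frac{(p_{\hat F}-p_F)^2}{p_F(1-p_F)}\,dP_X\le\frac1k. \tag{7}$$
For $z,z'\in S$ and $w\in\mathbb B$, the signs of $z\cdot w$ and $z'\cdot w$ can differ only if $|z\cdot w|\le|z-z'|$. By (5), the corresponding logistic curves are within $C|z-z'|$ in $L^1(P_X)$. Take $k=\lceil4\varepsilon^{-2}\rceil$, and move the atoms to a $c\varepsilon^2$-net of $S$. By (1), the resulting mixtures form an $\varepsilon$-net, and there are at most $(C\varepsilon^{-2d})^k$ of them. ∎

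The next lemma controls the error where the response probability is close to zero or one. Write $P_V$ for orthogonal projection onto a subspace $V$.

**Lemma 3.2** *Let $V'$ be a translate of a subspace $V\subset\mathbb R^D$. Let $\nu$ have mass at most one, with $|P_Vz|\ge\rho>0$ for $\nu$-almost every $z$. For $s\in\mathbb R$, $u>0$ and $0<\eta\le1/2$,*
$$\int_{V'\cap\mathbb B}\frac{\nu\{s<z\cdot w\le s+u\}}{\eta+\nu\{z\cdot w>s\}}\,dw\le C\,\frac u\rho\log\frac1\eta,$$
*where $dw$ is Lebesgue measure on $V'$.*

**Proof** Choose an orthonormal basis of $V$. Almost every $z$ satisfies $z\cdot v\ge\rho/\sqrt D$ for some $v$ that is a basis vector or its negative. Split $\nu$ into at most $2D$ parts accordingly. The integrand is at most the sum of the integrands for the parts, so we may assume that one $v$ works for all $z$.

Fix a line $w=w_0+tv$ in $V'$. Let $t_z$ be the value of $t$ at which $z\cdot w=s$, and let $H(t)=\nu\{t_z\le t\}$. A point $z$ contributes to the numerator only when $t_z<t\le t_z+\sqrt D\,u/\rho$. For those $t$, the denominator is at least $\eta+H(t_z)$. Also, $\nu\{H(t_z)\le h\}\le h$ for every $h\ge0$. The integral along the line is therefore at most
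$$\frac{\sqrt D\,u}\rho\int\frac{d\nu(z)}{\eta+H(t_z)}\le\frac{\sqrt D\,u}\rho\int_0^1\frac{dh}{\eta+h}\le C\frac u\rho\log\frac1\eta.$$
Now integrate over the lines that meet $\mathbb B$. ∎

A dyadic cube of side $r=2^{-j}$ is a product of intervals $(ir,(i+1)r]$ with integers $i$. We next approximate a measure that is spread over cubes of one size. The first step is the stratified sampling of Makovoz [14].

**Lemma 3.3** *Let $\nu$ be a measure on $S$ of mass at most one. Suppose that it is carried by $k$ dyadic cubes of side $r\le1$, each of mass at most $\mu$. Let $0<u\le r\le\rho$ and $0<\eta\le1/2$. Then there is a measure $\nu^*$ of the same mass, with at most $Ck$ atoms, all satisfying $|\beta(z)|\le C/u$, such that $f_\nu\le C\eta^{-1}f_{\nu^*}$ and*
$$d_H^2(f_\nu,f_{\nu^*})\le C\Big\{\mu r+\mu\Big(\frac\rho r\Big)^Du+\frac{u^2}\rho\Big\}\log\frac1\eta+C\eta kr.$$

**Proof** Discard cubes of mass zero. Write $m_Q=\nu(Q)$, $e=(0,\dots,0,1)$ and $\ell=\log(1/\eta)$. Choose $z_Q^0\in Q\cap S$ for each cube, and set
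$$U=\bigcup_Q\{w\in\mathbb B:|z_Q^0\cdot w|\le2\sqrt D\,r\}.$$
The volume of $U$ is at most $Ckr$. For $w\in\mathbb B\setminus U$, the sign of $z\cdot w$ is constant on $\bar Q\cup(\bar Q+ue)$. Consequently, every measure constructed below has the same function $q$ as $\nu$ on $\mathbb B\setminus U$. On $U$ we use
$$(\sqrt s-\sqrt t)^2\le\eta+\frac{2(s-t)^2}{\eta+s},\qquad s,t\ge0, \tag{8}$$
which follows by considering $s+t\le\eta$ and $s+t>\eta$ separately.

*Step 1: one atom in each cube.* Draw $z_Q$ from $\nu$ conditioned on $Q$, independently for the different cubes. Put $\nu_1=\sum_Qm_Q\delta_{z_Q}$. Fix $w\in\mathbb B$, and let $\pi_Q=P(z_Q\cdot w>0)$. If $\pi_Q<1$, then $z\cdot w\le\sqrt D\,r$ throughout $Q$. Hence
$$E\{q_{\nu_1}(w)-q_\nu(w)\}^2=\sum_Qm_Q^2\pi_Q(1-\pi_Q)\le\mu\,\nu\{0<z\cdot w\le\sqrt D\,r\}.$$
Apply (6), (8) and Lemma 3.2 with $V=\mathbb R^D$, where $|P_Vz|=1$. We can then fix the $z_Q$ so that
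$$d_H^2(f_\nu,f_{\nu_1})\le C\mu r\ell+C\eta kr.$$

*Step 2: shrinking the slopes.* Put $\nu_2=\sum_Qm_Q\delta_{z_Q+ue}$. For $w\in\mathbb B$, define
$$q^+(w)=\nu_1\{z\cdot w>-u\},\qquad \Delta(w)=\nu_1\{-u<z\cdot w\le u\}.$$
Both $q_{\nu_1}$ and $q_{\nu_2}$ lie between $q^+-\Delta$ and $q^+$. By (6) and (8),
$$d_H^2(f_{\nu_1},f_{\nu_2})\le C\int_{\mathbb B}\frac{\Delta^2}{\eta+q^+}\,dw+C\eta kr.$$

For $z\in S$, call $z'\in S$ *near* $z$ if $|P_{z^\perp}z'|<\rho$. Such a point lies within $2\rho$ of $z$ or of $-z$. The points near $z$ therefore have $\nu_1$-mass at most $C\mu(\rho/r)^D$. Define $\Delta_z$ in the same way as $\Delta$, using only the points that are not near $z$. Then
$$\Delta(w)^2\le C\mu(\rho/r)^D\Delta(w)+\int\mathbf 1\{|z\cdot w|\le u\}\,\Delta_z(w)\,d\nu_1(z).$$
For the first term, Lemma 3.2 with $V=\mathbb R^D$ gives $\int_{\mathbb B}\Delta/(\eta+q^+)\le Cu\ell$. For the second, apply Lemma 3.2 with $V=z^\perp$ on each hyperplane $\{z\cdot w=t\}$, and integrate over $|t|\le u$. This gives
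$$\int_{\mathbb B}\mathbf 1\{|z\cdot w|\le u\}\frac{\Delta_z(w)}{\eta+q^+(w)}\,dw\le C\frac{u^2}\rho\,\ell.$$
Thus
$$d_H^2(f_{\nu_1},f_{\nu_2})\le C\{\mu(\rho/r)^Du+u^2/\rho\}\ell+C\eta kr.$$

*Step 3: bounding the likelihood ratio.* Let $\nu_3$ spread each mass $m_Q$ equally over the $2^D$ vertices of $\bar Q+ue$. Put $\nu^*=(1-\eta)\nu_2+\eta\nu_3$. Since $|q_{\nu^*}-q_{\nu_2}|\le\eta\mathbf 1_U$ on $\mathbb B$, inequality (6) gives $d_H^2(f_{\nu_2},f_{\nu^*})\le C\eta kr$. The stated Hellinger bound now follows from the triangle inequality. Every atom of $\nu^*$ has bounded norm and last coordinate at least $u$, so it satisfies $|\beta(z)|\le C/u$.

Finally, $\sigma(s)\le2\sigma(ts)$ for all $s\in\mathbb R$ and $t\in[0,1]$. For $z\in Q\cap S$, the vector $\beta(z+ue)$ equals $t\beta(z)$ for such a $t$. It is also a convex combination of the vectors $\beta(v)$, where $v$ runs over the vertices of $\bar Q+ue$. Therefore
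$$\sigma(y\,\beta(z)\cdot x)\le2\max_v\sigma(y\,\beta(v)\cdot x).$$
It follows that $f_\nu\le2^{D+1}f_{\nu_3}\le2^{D+1}\eta^{-1}f_{\nu^*}$. ∎

We combine the scales through a mass-adapted dyadic partition, in the spirit of Birman and Solomyak [3].

**Proof of Proposition 3.1** We may assume that $\varepsilon^2=2^{-J}$ for an integer $J\ge0$. Let $\nu$ be the measure on $S$ corresponding to $F$. For $0\le i\le J$, put
$$r_i=2^i\varepsilon^2,\qquad \mu_i=2^{-(1+\theta)i}.$$
Assign to $z\in S$ the largest $i\le J$ for which the dyadic cube of side $r_i$ containing $z$ has $\nu$-mass at most $\mu_i$. Such an index exists because $\mu_0=1$. Let $\nu^{(i)}$ be the restriction of $\nu$ to the points with index $i$.

The measure $\nu^{(i)}$ is carried by $k_i$ cubes of side $r_i$, each of mass at most $\mu_i$. If $i<J$, the parent of each of these cubes has $\nu$-mass greater than $\mu_{i+1}$. If $i=J$, the cubes have side one, so their number is bounded. In either case,
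$$k_i\le C2^{(1+\theta)i}.$$

Apply Lemma 3.3 to each nonzero $\nu^{(i)}$ with
$$u_i=2^{(1/2+\theta)i}\varepsilon^2,\qquad \rho_i=2^{3\theta i}r_i,\qquad \eta_i=2^{-3i-1},$$
and call the result $\nu^{*(i)}$. Since $\theta=1/(8D)$, the four error terms satisfy
$$\mu_ir_i=\frac{u_i^2}{\rho_i}=2^{-\theta i}\varepsilon^2,\qquad \mu_i\Big(\frac{\rho_i}{r_i}\Big)^Du_i=2^{-i/8}\varepsilon^2,\qquad \eta_ik_ir_i\le C2^{-(1-\theta)i}\varepsilon^2.$$
Thus $d_H^2(f_{\nu^{(i)}},f_{\nu^{*(i)}})\le C(i+1)2^{-\theta i}\varepsilon^2$. The ratio $f_{\nu^{(i)}}/f_{\nu^{*(i)}}$ is at most $C2^{3i}$, and $3\kappa=\theta/2$.

Let $F^*$ be the image of $\sum_i\nu^{*(i)}$ under $z\mapsto\beta(z)$. By (2) and (3),
$$\Psi(f_F,f_{F^*})\le C\varepsilon^2\sum_i(i+1)2^{-\theta i/2}\le C\varepsilon^2.$$
Moreover,
$$\sum_j|\beta_j|^2\le C\sum_i\frac{k_i}{u_i^2}\le C\varepsilon^{-4}\sum_i2^{-\theta i}\le C\varepsilon^{-4}.$$
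The number of atoms is at most $C\sum_ik_i\le C\varepsilon^{-2(1+\theta)}\le C\varepsilon^{-5/2}$. ∎

### 3.2 Unrestricted mixing distributions

**Proof of Theorem 2.1(a) and (d)** Proposition 3.1 and Lemma 2.2, after a rescaling of $\varepsilon$, give a constant $C_1$ such that
$$-\log\Pi\{\Psi(f_0,f_F)\le\varepsilon^2\}\le C_1\varepsilon^{-4} \tag{9}$$
for all $F_0$ and all small $\varepsilon$. Put $\varepsilon_n=(C_1/n)^{1/6}$, so that $C_1\varepsilon_n^{-4}=n\varepsilon_n^2$. Lemma 3.1 gives $\log N(\varepsilon_n)=o(n\varepsilon_n^2)$. Part (a) follows from Lemma 2.1(b).

For (d), fix $F_0$ and $m\in(0,1)$. Write $F_0=(1-m)F'+mF''$, where $F'$ and $F''$ are probability measures and $F'$ has compact support. Apply Proposition 3.1 to $F''$ with $\varepsilon/\sqrt m$ in place of $\varepsilon$. The sum of squared slopes is then at most $Cm^2\varepsilon^{-4}$.

Approximate $F'$ by $\lceil\varepsilon^{-5/2}\rceil$ points of its support, using (7). The likelihood ratio is bounded by a constant depending on $F'$. By (3), the divergence $\Psi$ is therefore $O(\varepsilon^{5/2})$, and these points add $O(\varepsilon^{-5/2})$ to the sum of squared slopes.

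By (2) and Lemma 2.2, the left side of (9) is at most $\{Cm^2+o(1)\}\varepsilon^{-4}$. Since $m$ is arbitrary, it is $o(\varepsilon^{-4})$. Now apply Lemma 2.1(b) with $\varepsilon=\delta n^{-1/6}/M_0$, followed by the Borel–Cantelli lemma. ∎

For the lower bounds, define
$$\mathcal A_{n,b}=\{F:F(|\beta|>b)\le1/n\}.$$

**Lemma 3.4** *Suppose that the hypothesis of Lemma 2.1 holds with $\varepsilon=\varepsilon_n$, where $n\varepsilon_n^2/\log n\to\infty$. There is a constant $\Lambda$, not depending on $f_0$, such that for $b=\Lambda\sqrt n\,\varepsilon_n$ and large $n$,*
$$E_0\Pi(\mathcal A_{n,b}^c\mid\mathcal D_n)\le2e^{-n\varepsilon_n^2}.$$

**Proof** Markov's inequality gives $\Pi(\mathcal A_{n,b}^c)\le nG(|\beta|>b)\le Cne^{-cb^2}$. Take $\Lambda$ large and apply Lemma 2.1(a). ∎

Define a vector $\xi$ as follows. If $d=1$, let $\xi=1$. If $d\ge2$, let $\xi\cdot x=x_1-x_2$ in the model without an intercept, and $\xi\cdot x=x_1-1/2$ in the model with one.

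**Lemma 3.5** *Let $T\ge0$ be a random variable, and let $F_0$ be the law of $T\xi$. Suppose that $b\ge1$, $20/n\le\pi\le1$ and $P(T\ge20b/\pi)\ge\pi$. Then*
$$d_H^2(f_F,f_0)\ge c\pi^3/b\qquad\text{for every }F\in\mathcal A_{n,b}.$$

**Proof** Put $v=\pi/(20b)$. Consider the design points $x$ with $t=\xi\cdot x\in[v,2v]$. When $d\ge2$ and there is no intercept, also require $x_2\in[1/4,3/4]$. These points form a set of volume at least $v/2$ in the design cube.

If $d=1$, put $x'=0$. Otherwise, obtain $x'$ from $x$ by subtracting $2t$ from $x_1$. In the latter case $\xi\cdot x'=-t$, the point $x'$ is in the design cube, and the map $x\mapsto x'$ preserves volume. In both cases $|x-x'|\le4v$.

Since $\sigma'\le1/4$, every $F\in\mathcal A_{n,b}$ satisfies
$$|p_F(x)-p_F(x')|\le bv+1/n\le\pi/10.$$
On the other hand,
$$p_0(x)-p_0(x')\ge\{\sigma(1)-1/2\}P(T\ge1/v)\ge\pi/5.$$
Writing $g=p_F-p_0$, we obtain $|g(x)|+|g(x')|\ge\pi/10$. When $d=1$, we also have $g(x')=0$. Squaring and integrating gives $\|g\|_2^2\ge c\pi^2v$, and (1) completes the proof. ∎

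**Proof of Theorem 2.1(b) and (c)** By (9), Lemma 3.4 applies to every $F_0$, with the same $b_n\asymp n^{1/3}$. The posterior mass of $\mathcal A_{n,b_n}^c$ thus has expectation at most $e^{-cn^{2/3}}$.

For (b), apply Lemma 3.5 with $T=20b_n$ and $\pi=1$.

For (c), put $\pi_n=\max(\delta_n^{1/2},n^{-1/2})$. Since $\pi_n\to0$, there is a finite random variable $T\ge0$ with $P(T\ge n)\ge\pi_n$ for all large $n$. Let $F_0$ be the law of $T\xi$. We have $20b_n/\pi_n=O(n^{5/6})$, so Lemma 3.5 applies for large $n$. On $\mathcal A_{n,b_n}$ it gives
$$d_H^2(f_F,f_0)\ge c\,\delta_n^{3/2}n^{-1/3}>\delta_n^2n^{-1/3}.$$
The Borel–Cantelli lemma finishes the proof. ∎

Two consequences are worth recording. First, Lemma 3.5 with $\pi=1$ shows that the order $\varepsilon^{-4}$ in Proposition 3.1 is optimal. Second, for the $F_0$ just constructed, the Hellinger ball of radius $\delta_nn^{-1/6}$ has prior mass at most $e^{-cn^{2/3}}$. In the present design, the much larger prior mass used in [5, Section 3.1] therefore requires a tail condition on $F_0$. None of our proofs relies on that estimate.

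### 3.3 Mixing distributions with a finite moment

Here $d=1$. We match moments, as in [11], on dyadic intervals.

**Lemma 3.6** *Let $\alpha\ge0$ and $B=2^J$, with $J\ge1$. Suppose that $F(|\beta|>t)\le R^\alpha t^{-\alpha}$ for $t\ge1$. There is $F^*$ with at most $CJ^2$ atoms, all in $[-B,B]$, such that*
$$\sum_j\beta_j^2\le CB^2,\qquad\|p_F-p_{F^*}\|_2\le CB^{-\alpha-1/2}.$$
*Moreover, $F^*$ and $F$ give the same mass to $[-2^i,2^i]$ for $0\le i<J$.*

**Proof** Move the mass of $(B,\infty)$ to $B$, and that of $(-\infty,-B)$ to $-B$. This changes $p_F(x)$ by at most $CB^{-\alpha}e^{-Bx}$, which has norm at most $CB^{-\alpha-1/2}$.

For $1\le j\le J$, put $t=B2^{-j}$ and $N_j=\lceil(\alpha+1)j\rceil$. By Carathéodory's theorem, the restriction of $F$ to $(t,2t]$ can be replaced by a measure on at most $N_j+1$ points of that interval, with the same moments of orders $0,\dots,N_j$.

For complex $s$ with $|\operatorname{Im}s|\le2\operatorname{Re}s$, we have $|1+e^{-s}|\ge1-e^{-1/2}$. To see this, consider $\operatorname{Re}s\le1/2$ and $\operatorname{Re}s>1/2$ separately. It follows that $\zeta\mapsto\sigma(-\zeta x)$ is analytic and bounded by $Ce^{-tx/2}$ on the disc $|\zeta-3t/2|\le t$. Its Taylor polynomial of degree $N_j$ about $3t/2$ has error at most $C2^{-N_j}e^{-tx/2}$ on $(t,2t]$. The replacement therefore changes $p_F$ in norm by at most
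$$Ct^{-\alpha-1/2}2^{-N_j}\le CB^{-\alpha-1/2}2^{-j/2}.$$

Treat $[-2t,-t)$ in the same way. On $[-1,1]$, match $N_J$ moments. The function $\sigma(\zeta x)$ is analytic and uniformly bounded on $|\zeta|\le2$, so this last error is at most $C2^{-N_J}\le CB^{-\alpha-1}$.

The errors sum to at most $CB^{-\alpha-1/2}$. The squared slopes sum to at most $CJ+CB^2\sum_jj4^{-j}\le CB^2$. ∎

Take $\alpha=0$ and $B\asymp\varepsilon^{-4}$, and round the atoms and weights to grids whose mesh is a power of $\varepsilon$. By (1), we obtain
$$\log N(\varepsilon)\le C\log^3(1/\varepsilon)\qquad(d=1). \tag{10}$$
Gao, Li and Wellner [7] proved the analogous bound for Laplace transforms.

**Proof of Theorem 2.2** *Upper bound.* There is a fixed interval $[-2^i,2^i]$ to which every $F_0\in\mathcal M$ gives mass at least $1/2$. For large $J$, both $f_0$ and its approximation from Lemma 3.6 are therefore uniformly bounded below. Hence $\Psi(f_0,f_{F^*})\le CB^{-2\alpha-1}$. By Lemma 2.2,
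$$-\log\Pi\{\Psi(f_0,f_F)\le\varepsilon^2\}\le C\varepsilon^{-4/(2\alpha+1)}$$
uniformly over $\mathcal M$, for small $\varepsilon$. The hypothesis of Lemma 2.1 thus holds with $\varepsilon_n$ equal to a large multiple of $r_n$. The upper bound follows from (10) and Lemma 2.1(b).

*Lower bound.* Lemma 3.4 applies uniformly over $\mathcal M$, with $b\asymp n^{1/(2\alpha+3)}$. Let $H\ge1$ be a constant to be chosen, and put
$$B=Hb,\qquad m=(R^\alpha-4^\alpha)B^{-\alpha},\qquad F_0=(1-m)\delta_4+m\delta_B.$$
For large $n$, we have $F_0\in\mathcal M$. Let $F\in\mathcal A_{n,b}$ and $g=p_F-p_0$. Since $mB^{-1/2}\asymp r_n$, it suffices to prove that $\|g\|_2\ge cmB^{-1/2}$. We may assume that $\|g\|_2\le m$.

We first show that $F$ has little mass at large slopes. This prevents it from imitating a steep curve by cancellation among its components. For $x\in[1/4,1/2]$, set
$$s=\tanh(2x),\qquad t=\tanh(\beta x/2),\qquad\varphi(t)=\frac{2t}{1+t^2}.$$
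Thus $t=2\sigma(\beta x)-1$ and $\varphi(t)=2\sigma(2\beta x)-1$. Direct calculation gives
$$W(\beta,x):=\varphi(s)+\varphi'(s)(t-s)-\varphi(t)=\frac{2(t-s)^2\{2s+(1-s^2)t\}}{(1+s^2)^2(1+t^2)}.$$
Since $s\ge\tanh(1/2)>\sqrt2-1$, the factor in braces is bounded below by a positive constant. Therefore $W$ is nonnegative and bounded, $W(4,x)=0$, and $W\ge c$ when $|\beta|>8$. Also,
$$\int W(\beta,x)\,d(F-F_0)(\beta)=2\varphi'(s)g(x)-2g(2x).$$
Averaging over $x\in[1/4,1/2]$ yields
$$F(|\beta|>8)\le C(m+\|g\|_2)\le Cm,$$
with $C$ independent of $H$.

Fix an integer $j>\alpha$, and let $\nabla$ denote the forward difference in $x$ with step $1/B$. We have $|\nabla^j\sigma(\beta x)|\le C\min\{1,(|\beta|/B)^j\}$. Splitting the integral over $\beta$ at $|\beta|=8$ and $|\beta|=b$ gives
$$|\nabla^jp_F(x)|\le C(B^{-j}+mH^{-j}+n^{-1}).$$
In contrast,
$$\nabla^jp_0(x)=m\,\omega(Bx)+O(B^{-j}),$$
where $\omega$ is the $j$th difference of $\sigma$ with unit step. The function $\omega$ is real analytic. It is not identically zero, since $\sigma$ does not agree with a polynomial on the integers. Hence $\int_0^1\omega^2>0$.

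We have $B^{-j}+n^{-1}=o(m)$. Fixing $H$ large enough, we conclude that for large $n$,
$$c\,\frac{m^2}B\le\int_0^{1/B}(\nabla^jg)^2\,dx\le C\|g\|_2^2.$$
This is the required bound. ∎

### 3.4 Arbitrary priors with light tails

**Proof of Theorem 2.3** Let $f_\infty$ be the density with response probability $3/4$ on $(0,1]$. It is the Hellinger limit, as $t\to\infty$, of the mixtures with $F=(\delta_0+\delta_t)/2$. Define
$$\phi(\varepsilon)=-\log\Pi\{d_H(f_F,f_\infty)\le\varepsilon\}.$$
We first prove the assertion with $f_\infty$ as the true density. It is immediate if $\phi(\varepsilon)=\infty$ for some $\varepsilon>0$, so assume that $\phi$ is finite.

Suppose that $F(|\beta|>b)\le1/16$, with $b\ge1$. Then $p_F\le5/8$ on $(0,1/(4b))$, and hence $d_H^2(f_F,f_\infty)\ge cb^{-\lambda}$. Markov's inequality and the tail assumption now give, for small $\varepsilon$,
$$\phi(\varepsilon)\ge c\varepsilon^{-2\gamma/\lambda}. \tag{11}$$

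Next we compare $\Psi$ with $d_H^2$ near $f_\infty$. For $x\in(0,1]$, $x'\in[1/2,1]$ and real $s$,
$$\sigma(sx')\le\{2\sigma(sx)\}^{1/2}.$$
For $s\ge0$, the right side is at least one. For $s<0$, use $\sigma(sx')\le e^{s/2}$ and $\sigma(sx)\ge e^s/2$. Jensen's inequality then gives $f_F(x',y)\le\{2f_F(x,y)\}^{1/2}$.

If $f_F(x,y)<1/128$ at some point, it follows that $f_F(\cdot,y)<1/8$ on $[1/2,1]$. This keeps $f_F$ a fixed distance from $f_\infty$, which is at least $1/4$ everywhere. By (3), there is therefore a constant $C_2$ such that, for small $\varepsilon$,
$$\Pi\{\Psi(f_\infty,f_F)\le C_2\varepsilon^2\}\ge e^{-\phi(\varepsilon)}.$$

Choose $H>1$ with $H^{2\gamma/\lambda}>K+1$. Infinitely many $\varepsilon=H^{-i}$ satisfy
$$\phi(\varepsilon/H)\ge(K+1)\phi(\varepsilon).$$
Otherwise $\phi(H^{-i})=O((K+1)^i)$, contradicting (11). For such an $\varepsilon$, put $n=\lceil\phi(\varepsilon)/(C_2\varepsilon^2)\rceil$. Lemma 2.1(a), with $\sqrt{C_2}\,\varepsilon$ in place of $\varepsilon$, gives
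$$E_{f_\infty}\Pi\{d_H(f_F,f_\infty)\le\varepsilon/H\mid\mathcal D_n\}\le e^{-\phi(\varepsilon)}\big(1+e^{KC_2\varepsilon^2}\big)\to0.$$
By (11), these sample sizes tend to infinity and $\varepsilon\ge cn^{-\lambda/(2\lambda+2\gamma)}$.

Finally, choose $F_0=(\delta_0+\delta_{t_n})/2$ with $d_H(f_0,f_\infty)\le1/n$. The laws of $\mathcal D_n$ under $f_0$ and $f_\infty$ are within $n^{-1/2}$ in total variation. Since $1/n=o(n^{-\lambda/(2\lambda+2\gamma)})$, the assertion holds with these $F_0$ after $c$ is decreased. ∎

## 4 Concluding Remarks

With normal slopes and a regular design, the logistic mixture rate in [5] can be freed of its logarithm and extended to any fixed number of covariates. Its exponent cannot be improved without restricting the true mixing distribution.

The slow rate is caused by the prior. By Birgé's theorem [2], a model with $\log N(\varepsilon)\le n\varepsilon^2$ and $n\varepsilon^2\ge1$ admits an estimator whose Hellinger risk is uniformly $O(\varepsilon)$. Lemma 3.1 thus gives estimators with rate $(\log n/n)^{1/4}$ in every dimension, and (10) gives $(\log n)^{3/2}/\sqrt n$ when $d=1$. The posterior therefore loses a power of $n$ in every dimension. For one covariate, it does so even on each of the moment classes in Theorem 2.2.

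Theorems 2.2 and 2.3 are proved only for one covariate. Exact rates under moment conditions in higher dimensions remain open, as do exact rates for slope priors with heavier tails. We have not treated the Poisson and Gaussian regression mixtures of [5].
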